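# Solving Minimum-Cost Flow Problems with Gains to High Accuracy in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the near-linear time bound for minimum-cost flow to networks in which each edge multiplies its flow by a positive rational gain. Suppose the network is feasible and has $n$ vertices and $m$ edges. Suppose its capacities and demands are integers, its costs and gains are ratios of integers, and $W$ bounds all these integers. Our randomized algorithm runs in $O(m\log^{O(1)}(mW/\epsilon))$ time. With high probability it returns a flow that obeys the capacities, misses the demands by at most $\epsilon$ in total, and costs at most $\epsilon$ more than the optimum. The best previous bound known to us has $m+n^{3/2}$ in place of the factor $m$. For unit gains and integer costs, the flow can be rounded to an exact optimum.

## 1 Introduction

In the minimum-cost flow problem, given demands must be met as cheaply as possible in a network with capacities. The classical problem assumes that whatever enters an edge also leaves it. In a network with *gains*, each unit entering an edge $e$ arrives as $\gamma_e$ units. This models leakage, interest and currency exchange; see Ahuja, Magnanti and Orlin [1].

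Table 1 lists algorithms for both versions. Here $C$ is the largest absolute cost, and $\tilde O$ hides powers of $\log(mW/\epsilon)$. The algorithms for unit gains are exact, and the others have additive error $\epsilon$.

| # | Date | Discoverer | Gains | Running Time | Reference |
|---|---|---|---|---|---|
| 1 | 1987 | Goldberg and Tarjan | $1$ | $O(\min(nm\log n,\,n^{5/3}m^{2/3},\,n^3)\log(nC))$ | [8] |
| 2 | 2008 | Daitch and Spielman | $\le1$ | $\tilde O(m^{3/2})$ | [6] |
| 3 | 2014 | Lee and Sidford | $\le1$ | $\tilde O(m\sqrt n)$ | [14] |
| 4 | 2022 | Chen et al. | $1$ | $m^{1+o(1)}\log^2W$ | [4] |
| 5 | 2025 | Jiang, Kapralov, Li and Sidford | any | $\tilde O(m+n^{3/2})$ | [10] |
| 6 | 2026 | Wice | $1$ | $\tilde O(m)$ | [18] |
| 7 | 2027 | this paper | any | $\tilde O(m)$ | |

Table 1: Selected algorithms for minimum-cost flow with and without gains.

For unit gains and polynomially bounded data, algorithm 6 reduces the bound of Goldberg and Tarjan to within logarithmic factors of the input size. With gains, the best bound we know for sparse networks has remained $\tilde O(n^{3/2})$. We remove the assumption of unit gains from the near-linear bound.

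**Theorem 1.1** *Consider a feasible network with $m$ edges and no isolated vertices. Let its capacities and demands be integers, and its costs and positive gains be ratios of integers, with all these integers at most $W\ge2$ in absolute value. For $0<\epsilon<1$, a randomized algorithm running in $O(m\log^{O(1)}(mW/\epsilon))$ time finds, with probability at least $1-1/(mW)$, a flow that obeys the capacities, misses the demands by at most $\epsilon$ in total, and has cost at most $\mathrm{OPT}+\epsilon$.*

The bound extends to linear programs with bounded variables and two nonzeros per column (Corollary 9.2). The improvement in running time concerns networks with gains. For unit gains we obtain an exact algorithm (Corollary 9.1) whose bound matches that of algorithm 6 and does not beat it. Unlike algorithm 1, ours is randomized and its running time depends on the capacities. Exact solutions with gains can be found in strongly polynomial time [5], but with a much larger bound.

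The algorithm works by successive approximation, and its outline is due to Wice [18]. Each iteration changes a barrier parameter by a factor of two. The required change of prices has small total variation. It is therefore a combination, with small coefficients, of the cuts of a congestion approximator, and the coefficients can be found by a sampling method.

With gains, cuts no longer serve this purpose, because raising all prices in a set equally disturbs the edges inside the set. Our main step is to show that cuts serve again, at a logarithmic loss, once the vertices are rescaled by the solution of an auxiliary linear program. That program has a special form for which a good rescaling is already at hand, so the same algorithm solves it. Rescaling vertices is a classical tool for gains [7], and Daitch and Spielman [6] use it for the analogous purpose in the Euclidean norm.

Our second ingredient is a short algorithm for arbitrary sparse linear inequalities that have a solution of small $\ell_1$ norm. It takes the place of Wice's optimizer. It combines sampling by exponential weights, as in Koufogiannakis and Young [13], with variance reduction around a stored point, as in [2,3,18].

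## 2 Definitions and Notation

A *network* is a directed graph $(V,E)$, possibly with loops and parallel edges. Each edge has a capacity $u_e\ge0$, a cost $c_e$ and a gain $\gamma_e>0$. Each vertex has a demand $d_v$. A *flow* is a vector $f$ with $0\le f\le u$. Its *cost* is $c\cdot f$, and its *error* is

$$\sum_{v\in V}\Big|\sum_{e\text{ into }v}\gamma_ef_e-\sum_{e\text{ out of }v}f_e-d_v\Big|.$$

The network is *feasible* if some flow has error zero, and $\mathrm{OPT}$ is the least cost of such a flow.

Products and quotients of vectors are taken entry by entry. A dot denotes the inner product, and $\mathbf 1$ is the all-ones vector.

A *program* is a dual pair

$$\max\{b\cdot p:\ s=c-Ap\ge0\},\qquad \min\{c\cdot x:\ A^Tx=b,\ x\ge0\}.$$

We call $p$ the *prices* and $s$ the *slacks*, and we call the columns of $A$ *vertices*. Every row of $A$ is either a *pair row*, with one positive and one negative entry, or a *bound row*, with a single entry $\pm1$. Every vertex has a bound row of each sign. A program comes with starting prices $p^\circ$ whose slacks $s^\circ$ are positive.

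When discussing a program we write $m$ for its number of rows. The program has *range* $R\ge m$ if

- the nonzero entries of $A$ have absolute values in $[1/R,R]$,
- the entries of $b$ and $c$ have absolute values at most $R$, and
- $s^\circ\ge1/R$.

Feasible prices then satisfy $|p_v|\le R$. For programs, $\tilde O$ hides powers of $\log R$. To *solve* a program is to find a vector within $\ell_1$ distance $1/R$ of a feasible $x$ whose cost is within $1/R$ of the minimum.

**Lemma 2.1** *The task of Theorem 1.1 reduces to solving a program with $O(m)$ rows and range $(mW/\epsilon)^{O(1)}$.*

*Proof:* Let $R=\lceil48mW^3/\epsilon\rceil$. Use a price $p_i$ for each $i\in V\cup E$, with bounds $\pm p_i\le R$. For each edge $e=(v,w)$ add the rows
$$\gamma_ep_w-p_e\le c_e,\qquad p_v-p_e\le0.$$
Set $b_e=-u_e$ and $b_v=d_v+\sum_{e\text{ out of }v}u_e$. Start from $p^\circ_v=0$ and $p^\circ_e=2W$. This program has range $R$.

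Given a feasible $x$, let $f_e$ and $f'_e$ be its entries on the two rows of $e$. Let $a_i$ be its entry on the upper bound of $i$ minus its entry on the lower bound. The equation at $e$ says $f_e+f'_e=u_e+a_e$. Substituting for $f'_e$ in the equations at $V$ shows that $f$ has error at most $\|a\|_1$. Conversely, a flow of error zero gives a feasible $x$ of the same cost.

If $x$ is within $1/R$ of optimal, then $c\cdot f+R\|a\|_1\le\mathrm{OPT}+1/R$. We also have $\mathrm{OPT}\le mW^2$ and $c\cdot f\ge-mW^2-W\|a\|_1$. Hence $\|a\|_1\le6mW^2/R\le\epsilon/(8W)$.

Truncate the computed approximation of $f$ to $[0,u]$. The result is within $\|a\|_1+1/R\le\epsilon/(4W)$ of $f$ in $\ell_1$ distance. A unit change on one edge alters the cost by at most $W$ and the error by at most $2W$, so the result is the required flow. ∎

## 3 Optimality and Approximate Optimality

If $A^Tx=b$ and $p$ has slacks $s$, then

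$$c\cdot x-b\cdot p=x\cdot s.\tag{1}$$

Thus $x\cdot s$ bounds the suboptimality of a feasible $x$ and of a feasible $p$. We want this sum to be small without any of its terms being too small.

Prices $p$ are *$\mu$-centered* if $s>0$ and there is a *witness* $x$ with

$$A^Tx=b,\qquad x_es_e\ge\mu\ \text{ for every row }e,\qquad x\cdot s\le400m\mu.$$

This is the wide neighborhood of the central path [12]. The prices are *well $\mu$-centered* if some witness satisfies $x_es_e\ge2\mu$ and $x\cdot s\le200m\mu$. Such prices are both $2\mu$-centered and $(\mu/2)$-centered. The algorithm never needs to know a witness.

**Lemma 3.1** *Let $p$ be $\mu$-centered. There are feasible $x^*$ and $p^*$, the latter with slacks $s^*$, such that $x^*_es^*_e=144\mu$ for all $e$ and*
$$\|x^*s/\mu\|_1+\|s^*/s\|_1\le544m.$$

*Proof:* The feasible prices form a bounded set that contains a point with positive slacks. Let $p^*$ maximize $b\cdot p^*+144\mu\sum_e\ln s^*_e$ over this set, and put $x^*=144\mu/s^*$. The gradient vanishes at $p^*$, so $A^Tx^*=b$.

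Let $x$ be a witness for $p$. By (1),
$$x^*\cdot s+x\cdot s^*=x\cdot s+x^*\cdot s^*\le544m\mu.$$
The lemma follows because $x\ge\mu/s$. ∎

## 4 High-Level Description of the Algorithm

Figure 1 shows the algorithm. Its subroutine *Refine* turns $\mu$-centered prices into well $\mu$-centered prices. As is standard in path following, the first loop uses an artificial objective for which the starting prices are centered. It raises $\mu$ until the objective can be replaced by the true one. The second loop lowers $\mu$.

```
Procedure Prices(A, b, c, p°);
    p ← p°;  μ ← 1;  b° ← Aᵀ(1/s°);
    while μ < R⁴ do
        p ← Refine(p, μ, b°);  μ ← 2μ;
    end;
    while 401mμ > 1/R do
        p ← Refine(p, μ, b);  μ ← μ/2;
    end;
    return(p, μ);
end.
```

Figure 1: The price algorithm.

**Theorem 4.1** *Procedure Prices makes $O(\log R)$ calls to Refine. At each call and at the end, $p$ is $\mu$-centered for the objective in use, and all slacks lie between $R^{-O(1)}$ and $R^{O(1)}$. The final value $b\cdot p$ is within $1/R$ of the maximum.*

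*Proof:* Initially $1/s^\circ$ is a witness for $b^\circ$. Each iteration of either loop preserves centeredness.

After the first loop there is a witness for $b^\circ$ with $x\cdot s\le100m\mu$. Since $\|b-b^\circ\|_1\le3R^3$, we can make $A^Tx=b$ by increasing $x$ on bound rows by at most $3R^3$ in total. These rows have slack at most $2R$. Thus $x\cdot s$ grows by at most $6R^4\le6\mu$, and $p$ is $\mu$-centered for $b$.

Every slack is at most $3R^2$. For the lower bound, let $x$ be a witness for the current objective $b'$. By (1),
$$x\cdot s^\circ=x\cdot s+b'\cdot(p-p^\circ)\le R^{O(1)}.$$
Hence $x_e\le R^{O(1)}$ and $s_e\ge\mu/x_e\ge R^{-O(1)}$. The last claim follows from (1). ∎

## 5 Generic Refine Subroutine

Fix $\mu$-centered prices $p$ for an objective $b$. Let $\bar A$ be $A$ with each row $e$ divided by $s_e$. A price change $\pi$ multiplies the slacks by $\mathbf 1-\bar A\pi$.

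The subroutine writes price changes in special coordinates. A *frame of quality* $\alpha\ge1$ for $\bar A$ is a matrix $Z$ without zero columns such that, with $N=\bar AZ$:

1. every column of $N$ has $\ell_1$ norm at most $1$;
2. every row of $Z$ and of $N$ has at most $\alpha$ nonzeros;
3. every vector $\pi$ equals $Z\theta$ for some $\theta$ with $\|\theta\|_1\le\alpha\|\bar A\pi\|_1$.

We construct frames in Sections 7 and 8.

**Lemma 5.1** *For every vector $r$ there is a $Y$ with $\bar A^TY=r$ and $\|Y\|_\infty\le\alpha\|Z^Tr\|_\infty$.*

*Proof:* By property 3, $r\cdot\pi\le\alpha\|Z^Tr\|_\infty\|\bar A\pi\|_1$ for all $\pi$. Apply linear programming duality. ∎

Put $g=Z^Tb/\mu$ and $\delta=1/(100\alpha)$. Consider the following system in unknowns $X$ and $\theta$, where $S$ abbreviates $\mathbf 1-N\theta$:

$$X\ge0,\quad S\ge0,\quad X+S\ge24,\quad N^TX=g,\quad \frac{\mathbf 1\cdot X-g\cdot\theta}{m}\le144.\tag{2}$$

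A *$\delta$-solution* of a system violates each constraint by at most $\delta$. Figure 2 shows the subroutine.

```
Procedure Refine(p, μ, b);
    construct a frame Z for Ā;
    find a δ-solution (X, θ) of system (2);
    return(p + (7/8)Zθ);
end.
```

Figure 2: The generic Refine subroutine.

For the analysis, fix a witness $x$ and let $\lambda=xs/\mu$. Then $\lambda\ge1$, $\|\lambda\|_1\le400m$ and $\bar A^T\lambda=b/\mu$. In particular $g=N^T\lambda$, so properties 1 and 2 give

$$\|g\|_1\le400\alpha m.\tag{3}$$

**Lemma 5.2** *System (2) has an exact solution of $\ell_1$ norm $O(\alpha m)$.*

*Proof:* Take $x^*$ and $p^*$ from Lemma 3.1. Let $X=x^*s/\mu$, and write $p^*-p=Z\theta$ using property 3. Then $S=s^*/s$, and the norm bound follows from Lemma 3.1.

Since $X_eS_e=144$, we have $X_e+S_e\ge24$. Since $A^Tx^*=b$, we have $N^TX=g$. Finally, $\mathbf 1\cdot X-g\cdot\theta=X\cdot S=144m$. ∎

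**Theorem 5.3** *The prices returned by Refine are well $\mu$-centered. They remain so if each slack is perturbed by at most one percent.*

*Proof:* By Lemma 5.1 there is an $\hat X$ with $\bar A^T\hat X=b/\mu$ and $\|\hat X-X\|_\infty\le0.01$. Define
$$X'=\tfrac18\lambda+\tfrac78\hat X,\qquad S'=\tfrac18\mathbf 1+\tfrac78S=\mathbf 1-\tfrac78N\theta.$$
The new slacks are $s'=sS'$. The vector $x'=\mu X'/s$ satisfies $A^Tx'=b$ and $x's'=\mu X'S'$.

The first three constraints of (2) give $X'_e\ge0.1$, $S'_e\ge0.1$ and $X'_e+S'_e\ge21$. Hence $X'_eS'_e\ge2.09$. Since $N^TX'=g$, the last constraint gives
$$X'\cdot S'=\tfrac18\,\mathbf 1\cdot\lambda+\tfrac78(\mathbf 1\cdot\hat X-g\cdot\theta)\le50m+\tfrac78(144.02)m\le177m.$$
Thus $x'$ is the required witness, with more than one percent to spare in both bounds. ∎

Similar systems recover a flow from the final prices.

**Lemma 5.4** *Given the output of Prices and a frame for it, we can solve the program by finding $\delta$-solutions of $O(\log R)$ systems of the forms*

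$$X\ge1,\qquad N^TX=g,\qquad \mathbf 1\cdot X/m\le400,\tag{4}$$

$$-1\le Y\le1,\qquad N^TY=g',\qquad\text{where }\|g'\|_\infty\le1.\tag{5}$$

*Each of these systems has an exact solution of $\ell_1$ norm $O(m)$.*

*Proof:* The vector $\lambda$ satisfies (4). Find a $\delta$-solution $X$ of (4), and let $r=b/\mu-\bar A^TX$ be its residual. Then $\|Z^Tr\|_\infty\le\sigma$ with $\sigma=\delta$.

By Lemma 5.1, system (5) with $g'=Z^Tr/(\alpha\sigma)$ is solvable. Find a $\delta$-solution $Y$ and add $\alpha\sigma Y$ to $X$. The new residual satisfies the same bound with $\sigma/100$ in place of $\sigma$. Repeat this step.

At every stage, Lemma 5.1 gives an $\hat X$ with $\bar A^T\hat X=b/\mu$ and $\|\hat X-X\|_\infty\le\alpha\sigma$. This vector differs from the initial $X$ by at most $0.03$ in each entry, so $\hat X>0$ and $\mathbf 1\cdot\hat X\le401m$. By (1), the vector $\mu\hat X/s$ is feasible and within $1/R$ of optimal. The slacks are at least $R^{-O(1)}$, so after $O(\log R)$ steps $\mu X/s$ is within $\ell_1$ distance $1/R$ of it. ∎

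## 6 Solving the Inequalities

In this section we find $\delta$-solutions in time nearly proportional to the size of the system plus the $\ell_1$ norm of an exact solution. No network structure is used, and the notation is local to the section until Corollary 6.5.

**Theorem 6.1** *Let $M$ have entries in $[-1,1]$ and at most six nonzeros in each row and column. Let $0<\delta\le1$, and let $D\ge2$ bound $1/\delta$, $\|q\|_1$ and the total number of rows and columns. Suppose $My^*\le q$ for some $y^*\ge0$ with $\|y^*\|_1\le D$. Then in $O(D\delta^{-1}\log^{O(1)}D)$ time we can find, with probability at least $1/2$, a $\delta$-solution of $My\le q$. It may have negative entries.*

An *index* is a row or a column of $M$. Listing the rows first, define
$$K=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix},\qquad a=\begin{pmatrix}-q\\0\end{pmatrix},\qquad x^*=\begin{pmatrix}0\\y^*\end{pmatrix}.$$
Then $K$ is skew-symmetric, $Kx^*+a\le0$ and $a\cdot x^*=0$. We write $i\sim j$ if $K_{ij}\ne0$.

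Each index has a current exponent $\xi_i$ and a stored exponent $\zeta_i$. These determine
$$x_i=e^{\xi_i},\qquad z_i=e^{\zeta_i},\qquad r_i=1+4\Big(z_i+\sum_{j\sim i}z_j\Big).$$
The operation *Average*$(i)$ replaces both $\xi_i$ and $\zeta_i$ by their mean. Set
$$B=\lceil40D\ln(4D)\rceil,\qquad T=\lceil2\delta^{-1}\ln B\rceil\le B,\qquad\tau=B^{-5}.$$

Figure 3 shows the algorithm. We call an iteration a *tick*. Most ticks perform no averaging and will be skipped in bulk.

```
Procedure Inequalities(M, q, δ);
    ξ ← 0;  ζ ← 0;  U ← 0;
    repeat T/τ times
        1. w ← τz;
           choose at most one index, j with probability τ·r(j);
        2. if j was chosen then
               w(j) ← w(j) + (x(j) − z(j))/r(j);  Average(j);
           end;
        3. ξ ← ξ + Kw + τa;  U ← U + w;
        4. Average(i) for every i with |ξ(i) − ζ(i)| > 1;
    end;
    return(the part of U/T indexed by columns);
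end.
```

Figure 3: The algorithm for sparse inequalities.

Averaging preserves $\xi+\zeta$. Hence after $k$ ticks

$$\xi+\zeta=KU+k\tau a.\tag{6}$$

Define the *mass* $\Sigma=\sum_i(x_i+z_i)$ and the potential
$$\Phi=\Sigma-x^*\cdot(\xi+\zeta)+2D\ln(4D).$$
We have $x^*\cdot(\xi+\zeta)\le2D\ln\max(\Sigma,1)\le\Sigma/2+2D\ln(4D)$. Therefore $\Phi\ge\Sigma/2$.

**Lemma 6.2** *If $\Sigma\le B$ at the start of a tick, the tick increases $\Phi$ by at most $66\tau^2B^3$ in expectation.*

*Proof:* Let $x$, $z$ and $r$ denote the values at the start of the tick. Step 4 of the previous tick ensures $x\le3z$, which also holds initially. An index is chosen with probability $\tau\sum_jr_j\le29\tau B<1$.

Averaging $j$ in step 2 decreases $\Phi$ by exactly
$$G_j=(\sqrt{x_j}-\sqrt{z_j})^2.$$
For the same reason, step 4 does not increase $\Phi$.

Write the change of $\xi$ in step 3 as $\beta+\kappa$, where $\beta=\tau(Kz+a)$. If $j$ was chosen then $\kappa_i=K_{ij}(x_j-z_j)/r_j$, and otherwise $\kappa=0$. We have $|\beta_i|\le2\tau B$, $|\kappa_i|\le1/2$ and $\kappa_j=0$. Moreover, $\mathbb E[\beta+\kappa]=\tau(Kx+a)$.

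Let $x'$ be the value of $x$ after step 2. It differs from $x$ only at $j$. Since $e^t\le1+t+t^2$ for $|t|\le1$, step 3 increases $\Phi$ by at most
$$(x-x^*)\cdot(\beta+\kappa)\;+\;(x'-x)\cdot\beta\;+\;2\sum_ix'_i\beta_i^2\;+\;2\sum_ix_i\kappa_i^2.$$

By skew-symmetry, the first term has expectation
$$\tau(x-x^*)\cdot(Kx+a)=\tau\,x\cdot(Kx^*+a)\le0.$$
The second has expectation at most $29\tau B\cdot B\cdot2\tau B=58\tau^2B^3$. The third is at most $8\tau^2B^3$.

The fourth term is zero unless some $j$ was chosen. In that case let $z'=\sum_{i\sim j}z_i$. Since $(x_j-z_j)^2\le2(x_j+z_j)G_j\le8z_jG_j$, the term is at most
$$\frac{2\cdot3z'\cdot8z_j}{16(z_j+z')^2}\,G_j\le\tfrac34G_j.$$
The decrease in step 2 pays for it. ∎

**Lemma 6.3** *With probability at least $4/5$, we have $\Sigma\le B$ after every tick. In that case the output is a $\delta$-solution.*

*Proof:* Stop the process when $\Sigma$ first exceeds $B$. Initially $\Phi\le2D+2D\ln(4D)$. By Lemma 6.2, its total expected increase is at most $66\tau TB^3\le1/2$. The final $\Phi$ is therefore nonnegative with expectation at most $4D\ln(4D)\le B/10$. It exceeds $B/2$ if the process was stopped, so Markov's inequality gives the first claim.

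If $\Sigma\le B$ at the end, then $\xi_i+\zeta_i\le2\ln B\le\delta T$ for all $i$. For a row index $i$, equation (6) says that $\xi_i+\zeta_i=T(My-q)_i$, where $y$ is the output. ∎

*Proof of Theorem 6.1:* We abandon a run if $\sum_iz_i>B$, or if more than $145BT$ choices are made in step 1. While $\sum_iz_i\le B$, the expected number of choices is at most $29BT$. By Lemma 6.3 and Markov's inequality, a run succeeds with probability at least $3/5$.

Each averaging in step 4 requires $\xi_i$ to have moved by more than $1$ since $i$ was last averaged. The total movement in step 3 is at most $(6B+D)T$, plus $3$ for each choice. Thus a run performs $O(BT)$ averagings.

Between averagings, $z$ and $r$ are constant, so $\xi_i$ and $U_i$ are linear functions of the tick number. We store these functions. A heap holds, for each $i$, the next tick at which $|\xi_i-\zeta_i|$ would exceed $1$. A tree of partial sums of $r$ supports sampling. The wait until the next choice is geometrically distributed, and we redraw it after each tick that performs an averaging. A choice or an averaging affects at most seven indices, so it takes $\log^{O(1)}D$ time.

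It remains to consider precision. We carry out all computations, including those of exponentials and probabilities, with absolute error $B^{-k}$ for a large constant $k$. Since $r\ge1$, a tick then perturbs (6) and the expected change of $\Phi$ by at most $B^{O(1)-k}$. There are at most $B^6$ ticks. The total effect is absorbed by the margin in the success probability and by running with $\delta/2$ in place of $\delta$. Both $y^*$ and the output have norm $B^{O(1)}$, so $M$ and $q$ are also needed only to this accuracy. ∎

System (2) has long rows and columns, which we break up using trees. Call $M$ *$\Delta$-light* if its nonzero entries can be factored as $M_{ij}=\rho_{ij}\omega_{ij}$ with $\omega_{ij}>0$, so that $\sum_j|\rho_{ij}|\le\Delta$ in each row and $\sum_i\omega_{ij}\le\Delta$ in each column.

**Theorem 6.4** *Let $M$ be $\Delta$-light, with $\Delta\ge1$ and the factors given, and let $0<\delta\le1$. Let $D\ge2$ bound the dimensions and the number of nonzeros of $M$, as well as $\|q\|_1$ and $\Delta^2/\delta$. If $My\le q$ has a solution of $\ell_1$ norm at most $D$, then a $\delta$-solution can be found with probability at least $1/2$ in $O(D\Delta^2\delta^{-1}\log^{O(1)}D)$ time.*

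*Proof:* After dividing the system and $\delta$ by $\Delta^2$, we may assume $\Delta=1$. Over the nonzeros of each column and of each row, build a binary tree of depth at most $k=\lceil\log_2D\rceil$.

For a node $\nu$ in the tree of column $j$, let $\omega_\nu$ be the sum of the $\omega_{ij}$ below it. Introduce a variable $u_\nu$ meant to equal $\omega_\nu y_j$. Impose this equation at the root, and impose $u_{\nu'}=(\omega_{\nu'}/\omega_\nu)u_\nu$ for each child $\nu'$ of each node $\nu$.

For a node $\nu$ in the tree of row $i$, let $\rho_\nu$ be the sum of the $|\rho_{ij}|$ below it, and introduce a variable $t_\nu$. At the leaf $(i,j)$, require $t_\nu$ to equal $\operatorname{sign}(\rho_{ij})$ times the variable of the matching column leaf. At an inner node, impose $t_\nu=\sum_{\nu'}(\rho_{\nu'}/\rho_\nu)t_{\nu'}$, summing over the children. At the root, also impose $\rho_\nu t_\nu\le q_i$.

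An exact solution $y$ extends to the new system. The variables at any one depth of the column trees have total absolute value at most $\|y\|_1$. The same holds for the row trees, because $|t_\nu|$ is at most the sum of $\omega_{ij}|y_j|$ over the leaves below $\nu$. So the extension has norm at most $(2k+3)D$.

Each new variable is defined by a combination whose coefficients have total absolute value at most $1$. Errors therefore add along a path without being amplified. A $\delta/(2k+3)$-solution of the new system gives a $\delta$-solution of the old one.

Each constraint has at most three variables, and each variable is in at most three constraints. Write each equation as two inequalities and each variable as a difference of two nonnegative variables, and apply Theorem 6.1. ∎

**Corollary 6.5** *Given a frame of quality $\alpha=\log^{O(1)}R$, we can find a $\delta$-solution of each system (2), (4) or (5) that arises in Section 5 in $\tilde O(m)$ time. The failure probability is at most $R^{-k}$ for any fixed $k$.*

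*Proof:* In the rows containing $N^T$, and in the last row of (2) and of (4), take $\omega_{ij}=1$. These rows have absolute sums $O(\alpha)$ by property 1 and (3). Each variable occurs in $O(\alpha)$ of them by property 2.

In the other rows take $\omega_{ij}=|M_{ij}|$. These rows have at most $\alpha+1$ nonzeros, and together they add at most $2$ to any column sum. So the systems are $O(\alpha)$-light.

By Lemmas 5.2 and 5.4 and inequality (3), Theorem 6.4 applies with $D=m\alpha^{O(1)}$. Its output can be checked, so $O(\log R)$ attempts suffice. ∎

## 7 Use of Cuts

We build frames from the following dual form of a congestion approximator. The statement is that of Wice [18, Lemma 3.2], and the underlying constructions are due to [15,16,17].

**Theorem 7.1** *Consider a connected undirected graph with $k\le Q$ vertices and edges in total, whose edge weights $\omega$ are powers of two in $[1/Q,Q]$. In $k\log^{O(1)}Q$ time one can construct vertex sets $S_i$ and their cut weights $W_i>0$, with each vertex in $O(\log^2Q)$ sets. With probability at least $1-Q^{-10}$, every function $z$ on the vertices can be written as a constant plus $\sum_i\theta_i\mathbf 1_{S_i}/W_i$, where*
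$$\|\theta\|_1\le\Gamma\sum_{\{v,w\}}\omega_{vw}|z_v-z_w|$$
*for a known $\Gamma=\log^{O(1)}Q$.*

To obtain an undirected graph from $\bar A$, we choose positive *labels* $h_v$ and write a price change as $\pi=hz$. Let $\eta=\bar Ah$.

A pair row $e$ has the form $(\bar A\pi)_e=a\pi_w-a'\pi_v$ with $a,a'>0$. Its *ends* are $v$ and $w$. Put $\kappa_e=\min(ah_w,a'h_v)$, and let $\operatorname{top}(e)$ be $w$ if $ah_w\ge a'h_v$ and $v$ otherwise. For a bound row, both ends and $\operatorname{top}(e)$ are its single vertex, and $\kappa_e=0$. In all cases

$$(\bar A(hz))_e=\kappa_e(z_w-z_v)+\eta_ez_{\operatorname{top}(e)}.\tag{7}$$

The first term is that of a network without gains. We need labels for which the two terms cannot cancel too much. We say that $h$ is *$\beta$-good* if

$$\sum_e|\eta_e|\,z_{\operatorname{top}(e)}\le\beta\,\|\bar A(hz)\|_1\qquad\text{for all }z\ge0.\tag{8}$$

**Lemma 7.2** *Let $h$ be $\beta$-good with $\beta\ge1$. Suppose the labels and the nonzero entries of $\bar A$ have absolute values between $R^{-O(1)}$ and $R^{O(1)}$. Then a frame of quality $\beta\log^{O(1)}R$ can be constructed in $\tilde O(m)$ time, with failure probability at most $R^{-k}$ for any fixed $k$.*

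*Proof:* Add a ground vertex, at which $z$ is always zero. For each row $e$, join its ends with weight $\kappa_e$, and join $\operatorname{top}(e)$ to the ground with weight $|\eta_e|$. Merge parallel edges and drop edges of weight zero. Let $\operatorname{var}(z)$ be the weighted sum of $|z_v-z_w|$ over the edges of this graph.

The entries of a pair row have opposite signs, so $\|\bar A|\pi|\|_1\le\|\bar A\pi\|_1$ for every $\pi$. Apply (8) to $|z|$ and use (7) with the triangle inequality. For every $z$ we obtain

$$\|\bar A(hz)\|_1\le\operatorname{var}(z)\le(2\beta+1)\|\bar A(hz)\|_1.\tag{9}$$

The bound rows join every vertex to the ground. Hence the graph is connected, and its weights lie between $R^{-O(1)}$ and $R^{O(1)}$. Increase each weight to a power of two, by a factor of at most four. Apply Theorem 7.1 with $Q$ a large fixed power of $R$.

Replace each set containing the ground by its complement. There are $O(\log^2Q)$ such sets, so each vertex is still in $O(\log^2Q)$ sets. The constant in the representation of $z$ is now zero, since $z$ vanishes at the ground.

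Let $Z$ have the columns $h\mathbf 1_{S_i}/W_i$. Property 1 follows from the left inequality in (9), and property 3 from the right one. Property 2 holds because each vertex is in few sets and each row of $\bar A$ has at most two nonzeros. ∎

For one class of programs, the prices themselves are good labels. Call a program *homogeneous* if $c_e=0$ on every pair row, and each vertex has lower-bound rows of the form $p_v\ge l_v\ge0$, at least one and at least as many as it has pair rows.

**Lemma 7.3** *In a homogeneous program, the labels $h=p$ are $2$-good whenever the slacks of $p$ are positive.*

*Proof:* The lower bounds give $p>0$. On a pair row, $\eta_e=(Ap)_e/s_e=-1$. On a lower-bound row of $v$,
$$|(\bar A(hz))_e|=\frac{p_vz_v}{p_v-l_v}\ge z_v.$$
Charge each pair row to a separate lower-bound row of its top vertex. The pair rows then contribute at most $\|\bar A(hz)\|_1$ to the left side of (8). By (7), so do the bound rows. ∎

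**Corollary 7.4** *For a homogeneous program, feasible prices within $1/R$ of the maximum can be found in $\tilde O(m)$ time, with failure probability at most $R^{-k}$ for any fixed $k$.*

*Proof:* Run *Prices*, implementing *Refine* by Lemmas 7.2 and 7.3 and Corollary 6.5. Each label $p_v$ is at most $R$ and at least the slack of its lower bound. So Theorem 4.1 supplies the magnitude bounds required by Lemma 7.2. ∎

## 8 Finding Good Labels

For a general program we choose labels that make $\eta$ as small as possible:

$$\text{minimize }\|\bar Ah\|_1\quad\text{subject to }h\ge1.\tag{10}$$

By Theorem 4.1 there is a $Q=R^{O(1)}$, with $Q\ge R$, such that the nonzero entries of $\bar A$ have absolute values in $[1/Q,Q]$. Because of the bound rows,

$$\|\pi\|_\infty\le Q\,\|\bar A\pi\|_1\qquad\text{for all }\pi.\tag{11}$$

Taking $h=\mathbf 1$ shows that the value of (10) is at most $2Q^2$.

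**Lemma 8.1** *A feasible solution of (10) within $1/Q$ of the minimum can be found in $\tilde O(m)$ time, with failure probability at most $R^{-k}$ for any fixed $k$. Its entries are at most $3Q^3$.*

*Proof:* For each pair row $a\pi_w-a'\pi_v$, introduce a variable $r_e$ with the constraints
$$ah_w-r_e\le0,\qquad a'h_v-r_e\le0.$$
Replace the row's term in the objective by $2r_e-ah_w-a'h_v$. This is at least $|ah_w-a'h_v|$, with equality for the least feasible $r_e$. The terms of the bound rows are already linear on $h\ge1$.

By (11), the bounds $1\le h_v\le3Q^3$ and $0\le r_e\le4Q^4$ do not change the optimum. Repeat each lower bound once for each pair row of its variable, and negate the objective. The result is a homogeneous program with $O(m)$ rows. With starting point $h_v=2$, $r_e=3Q$, it has range $Q^{O(1)}$. Apply Corollary 7.4. ∎

The following lemma is the key to handling gains.

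**Lemma 8.2** *Every $h\ge1$ that is within $1/Q$ of the minimum in (10) is $O(\log Q)$-good.*

*Proof:* By linear programming duality there is a vector $y$ with $\|y\|_\infty\le1$ and $\bar A^Ty\ge0$ such that $\mathbf 1\cdot\bar A^Ty$ equals the value of (10). Since $y\cdot\eta=h\cdot\bar A^Ty\ge\mathbf 1\cdot\bar A^Ty$, we have

$$\sum_e(|\eta_e|-y_e\eta_e)\le1/Q.\tag{12}$$

Each term of this sum is nonnegative.

Fix a nonzero $z\ge0$. Let $t=\bar A(hz)$ and $\zeta=\max_vz_v$. By (11) and $h\ge1$, we have $\zeta\le Q\|t\|_1$. Let $\underline z_e$ be the smaller value of $z$ at the ends of row $e$. We claim that

$$\rho\sum_{e:\ \underline z_e\ge\rho}|\eta_e|\le2\|t\|_1\qquad\text{for }0<\rho\le\zeta.\tag{13}$$

To prove this, let $z'=\min(z,\rho)$. For each row choose $\sigma_e\in[0,1]$ and $\tau_e\in[0,\rho]$ so that $z'=\sigma_ez+\tau_e$ at both ends:

- If both values of $z$ are at least $\rho$, take $\sigma_e=0$ and $\tau_e=\rho$.
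- If both are below $\rho$, take $\sigma_e=1$ and $\tau_e=0$.
- If they are $z_1<\rho\le z_2$, take $\sigma_e=(\rho-z_1)/(z_2-z_1)$ and $\tau_e=(1-\sigma_e)z_1$.

Then $(\bar A(hz'))_e=\sigma_et_e+\tau_e\eta_e$. Since $\bar A^Ty\ge0$ and $z'\le z$, we have $y\cdot\bar A(hz')\le y\cdot t$. That is,
$$\sum_e\tau_ey_e\eta_e\le\sum_e(1-\sigma_e)y_et_e\le\|t\|_1.$$
By (12), $\sum_e\tau_e|\eta_e|\le\|t\|_1+\rho/Q\le2\|t\|_1$. This proves (13).

Let $J=\lceil\log_2(3Q^3)\rceil$, and add the inequalities (13) for $\rho=\zeta2^{-j}$, $0\le j\le J$. If $\underline z_e\ge\zeta2^{-J}$, one of these thresholds lies between $\underline z_e/2$ and $\underline z_e$. The remaining rows contribute at most $\|\eta\|_1\zeta2^{-J}\le\|t\|_1$ to $\sum_e|\eta_e|\underline z_e$, because $\|\eta\|_1\le3Q^2$. Hence
$$\sum_e|\eta_e|\,\underline z_e\le(4J+5)\|t\|_1.$$

Finally, suppose $z_{\operatorname{top}(e)}>\underline z_e$. Then the two terms in (7) do not have opposite signs, so $|\eta_e|z_{\operatorname{top}(e)}\le|t_e|$. Therefore (8) holds with $\beta=4J+6$. ∎

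## 9 Running Time and Consequences

*Proof of Theorem 1.1:* Form the program of Lemma 2.1, run *Prices*, and apply Lemma 5.4. Obtain each frame from Lemmas 8.1, 8.2 and 7.2, and each $\delta$-solution from Corollary 6.5. Correctness follows from Theorems 4.1 and 5.3.

There are $O(\log R)$ frames and systems, and each takes $\tilde O(m)$ time. The use of *Prices* inside Lemma 8.1 causes no further recursion, since it takes its labels from Lemma 7.3. By a union bound, the failure probability can be made at most $1/R\le1/(mW)$. We halt the algorithm if it exceeds its time bound, which can happen only after a failure.

Numbers of $O(\log R)$ bits suffice throughout. Slacks are at least $R^{-O(1)}$, so Theorem 5.3 allows us to round the prices to this length after each call to *Refine*. The weights in Lemma 7.2 are needed only within a constant factor. The coefficients of the inequalities are needed only within $R^{-O(1)}$, as noted in the proof of Theorem 6.1. ∎

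**Corollary 9.1** *If in addition all gains are $1$ and all costs are integers, an exact minimum-cost flow can be found in $O(m\log^{O(1)}(mW))$ time, with the same success probability.*

*Proof:* Apply Theorem 1.1 with $\epsilon=1/(nW+2)$. Add a new vertex, joined to and from every other vertex by uncapacitated edges of cost $nW$. Sending the errors along these edges gives a flow of error zero and cost less than $\mathrm{OPT}+1$.

A flow meeting integer demands can be rounded edge by edge to an integer flow that meets them at no greater cost, in $O(m\log m)$ operations [11]. The rounded flow costs at most $\mathrm{OPT}$.

No optimal flow in the enlarged network uses a new edge. Otherwise, comparing it with a feasible flow of the original network would give a residual cycle of cost at most $(n-1)W-2nW<0$. So the enlarged network also has optimum $\mathrm{OPT}$, and the rounded flow is optimal and uses only original edges. ∎

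**Corollary 9.2** *Consider a feasible linear program $\min\{c\cdot x:Bx=d,\ 0\le x\le u\}$ with $m$ variables, no zero rows, at most two nonzeros in each column of $B$, and integer data bounded by $W\ge2$. For $0<\epsilon<1$, in $O(m\log^{O(1)}(mW/\epsilon))$ time we can find, with probability at least $1-1/(mW)$, an $x\in[0,u]$ with $\|Bx-d\|_1\le\epsilon$ and cost at most $\mathrm{OPT}+\epsilon$.*

*Proof:* We use the doubling construction of Hochbaum [9]. Make two copies of each variable. Replace each equation by two equations, itself and its negative, each using a different copy of every variable that occurs. For a column with two nonzeros, assign the copies so that each gets one positive and one negative coefficient.

Duplicating a solution of the original program gives a solution of the new one at twice the cost. Conversely, averaging the two copies halves the cost and does not increase the error.

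After its variable is scaled by a positive integer, a column with two nonzeros is an edge with a gain. Any other column is a loop. The new data are bounded by $W^{O(1)}$, so Theorem 1.1 applies. ∎

## 10 Remarks

We have made no attempt to reduce the exponent of the logarithm, and we make no claim that the algorithm is practical. The labels are computed afresh in every call to *Refine*. Updating them from one call to the next might save a substantial factor.

Exact optimal flows in networks with gains can have entries of $\Omega(n)$ bits, so Theorem 1.1 does not give a fast exact algorithm for them. A bound linear in $\log(1/\epsilon)$ would be a step toward one. It also remains open whether the bound of Theorem 1.1 can be achieved deterministically.

Section 5 uses the structure of the constraint matrix only through the existence of a frame, and Section 6 does not use it at all. It would be useful to know which other classes of matrices have frames of polylogarithmic quality that can be found quickly.
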